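\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\hypot}{hypot}

\begin{document}
\title{The modified modulus Kogbetliantz method can loop forever with a correctly rounded ordered SVD of order two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kogbetliantz method for general real matrices is studied when every pivot is diagonalized by an ordered singular value decomposition (SVD) of order two, with the larger singular value first, as in a recent proposal of Novakovi\'c. Diagonal pivots are assumed to be processed exactly, without needless swaps. Three limits on what an accurate SVD of order two can achieve are proved. They hold for the modified modulus pivot strategy of every even order $n\ge 8$, and for a fraction of all cyclic strategies that tends to one as $n$ grows. First, in single and double precision the method enters an infinite loop on an explicit matrix, with Novakovi\'c's routine as well as with a correctly rounded one. Second, with unit roundoff $\varepsilon$, there is a matrix on which every backward stable implementation needs $\Omega(\varepsilon^{-1/4})$ sweeps. Third, in exact arithmetic the method fails to converge on a well conditioned matrix with distinct singular values. Under the row-cyclic, the column-cyclic, and the modulus strategy, the exact method converges for all inputs if and only if $n\le 3$.
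\end{abstract}

\section{Introduction}\label{s:1}
The Kogbetliantz method~\cite{Kog} reduces the singular value decomposition (SVD) of a real square matrix $G$ of order $n$ to a sequence of SVDs of order two. A routine for the latter task will be called a \emph{kernel}. Novakovi\'c~\cite{Nov} has designed a highly accurate and bitwise reproducible kernel, denoted here by $\mathtt{K}$, as a part of an effort to obtain a parallel method that works without triangularizing $G$. In~\cite[Sect.~4]{Nov} such a method is tested with the modified modulus pivot strategy, and it is suggested that a more accurate kernel might save iterations on some inputs. This paper shows that even the most accurate kernel possible does not guarantee that the method terminates.

Let $G_0=G$. A step takes a pair of indices $i<j$ from the pivot strategy and passes the corresponding submatrix of the current iterate to the kernel, which approximates
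\begin{equation}
  \widehat G=\begin{bmatrix}g_{ii}&g_{ij}\\ g_{ji}&g_{jj}\end{bmatrix}
  =U\Sigma V^T,\qquad
  \Sigma=\diag(\sigma_1,\sigma_2),\quad\sigma_1\ge\sigma_2\ge 0.
  \label{e:svd}
\end{equation}
To get $G_{k+1}$ from $G_k$, the rows $i$ and $j$ are multiplied by $U^T$, the columns $i$ and $j$ by $V$, and the pivot $\widehat G$ is overwritten by $\Sigma$. No other transformation takes place. The method converges if $\off(G_k)$, the Frobenius norm of the off-diagonal part of $G_k$, tends to zero.

The SVD in~\eqref{e:svd} is \emph{ordered}, as it is in~\cite{Nov}. Every kernel in this paper, exact or not, is also assumed to treat the trivial case as in~\cite[Sect.~3.1]{Nov}:
\begin{itemize}
\item[(D)] If $\widehat G$ is diagonal and $|g_{ii}|\ge|g_{jj}|$, only the signs of rows or columns are changed. If it is diagonal and $|g_{ii}|<|g_{jj}|$, there is also a \emph{swap}, i.e., an interchange of the rows $i$ and $j$ and of the columns $i$ and $j$.
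\end{itemize}

The classical convergence theorems constrain the rotation angles instead of the order of the singular values. Forsythe and Henrici~\cite{FH} confined the angles of the row-cyclic method to a closed subinterval of $(-\pi/2,\pi/2)$, at the price of not always diagonalizing the pivot. Fernando~\cite{Fer} gave constraints that avoid this price, while Hari and Veseli\'c~\cite{HV} dealt with triangular matrices. As noted in~\cite{Zwa}, keeping the angles small may conflict with ordering. Sorting is nevertheless known to be useful, in practice~\cite{ZB} and for local quadratic convergence~\cite{Kle}, and the Jacobi method with de Rijk's sorting strategy converges globally~\cite{Har}.

The closest negative result is also from~\cite{FH}. In a symmetric matrix of order three, rotations by $\pi/2$ can keep moving a large element away from the pivot position. The examples below borrow that motion. In~\cite{FH}, however, the angles are chosen freely to produce it, while here the kernel swaps only a pair that is out of order. Unfavorable cyclic strategies for the symmetric Jacobi method go back to Hansen~\cite{Han}, and Begovi\'c Kova\v{c} and Hari~\cite{BH} showed that a single sweep can make arbitrarily little progress. These results concern exact arithmetic.

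Let $\varepsilon$ be the unit roundoff. The following is proved for the modified modulus strategy of every even order $n\ge 8$, and for a fraction $1-o(1)$ of all cyclic strategies of order $n$:
\begin{enumerate}
\item In single and double precision there is an explicit matrix, with numerically orthogonal columns, on which the method runs forever with $\off(G_k)\ge\sqrt2$. This holds for $\mathtt{K}$ and for every correctly rounded kernel (Theorem~\ref{t:loop}).
\item There is a matrix with $\|G\|_2\le 2$ on which \emph{every} backward stable implementation, in the sense of Section~\ref{s:2}, keeps $\off(G_k)>1$ for $\Omega(\varepsilon^{-1/4})$ sweeps (Theorem~\ref{t:lower}).
\item The exact method fails to converge on a matrix with distinct singular values and a condition number below ten (Theorem~\ref{t:exact}).
\end{enumerate}
The third result also holds for the row-cyclic, the column-cyclic, and the modulus strategy when $n\ge 4$. For them, four is the smallest possible order (Theorem~\ref{t:three}).

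For the first two results, the diagonal has to be put out of order again in every sweep, by a mechanism that survives rounding. The large element itself provides one. Whenever a small element next to it is annihilated, the rotation creates another one of the same size. Two such recurring small elements push the diagonal in opposite directions, and their sizes are balanced so that the diagonal oscillates without drifting.

Section~\ref{s:2} fixes the arithmetic and the strategies. The floating-point results are proved in Section~\ref{s:3}, and those for exact arithmetic in Section~\ref{s:4}. Section~\ref{s:5} discusses their scope.

\section{Floating-point considerations and pivot strategies}\label{s:2}
The arithmetic is binary, with $p$ bits of significand, rounding to nearest denoted by $\fl$, and $\varepsilon=2^{-p}$. The neighbors of a normal value $f$ are at least $\varepsilon|f|$ away from it, so
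\begin{equation}
  |z-f|<\varepsilon|f|/2\implies\fl(z)=f.
  \label{e:abs}
\end{equation}

Write $G\sim G'$ if $G'=SGS'$ for some diagonal sign matrices $S$ and $S'$. Only the magnitudes of the elements are of interest, so an iterate will be represented by any convenient equivalent matrix. Let $R_\varphi=\left[\begin{smallmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\hphantom{-}\cos\varphi\end{smallmatrix}\right]$. If $|g_{ii}|\ne|g_{jj}|$, define $\varphi$ and $\psi$ by the classical formulas~\cite{FH}
\begin{equation}
  \varphi+\psi=\arctan\frac{g_{ji}+g_{ij}}{g_{ii}-g_{jj}},\qquad
  \varphi-\psi=\arctan\frac{g_{ji}-g_{ij}}{g_{ii}+g_{jj}}.
  \label{e:ang}
\end{equation}
The \emph{inner step} multiplies the pivot rows by $R_\varphi^T$ and the pivot columns by $R_\psi$. On a symmetric matrix it is the usual Jacobi transformation, with $\varphi=\psi$.

\begin{lemma}\label{l:inner}
  If $|g_{ii}|\ne|g_{jj}|$, then $\sigma_1>\sigma_2$. Up to $\sim$, an exact step is then the inner step, followed by a swap if and only if $|g_{ii}|<|g_{jj}|$ held before the step.
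\end{lemma}
\begin{proof}
  Define $d_1$ and $d_2$ by $(d_1\mp d_2)\cos(\varphi\pm\psi)=g_{ii}\mp g_{jj}$. By~\eqref{e:ang}, also $(d_1\mp d_2)\sin(\varphi\pm\psi)=g_{ji}\pm g_{ij}$. These four equations are equivalent to $\widehat G=R_\varphi^{}\diag(d_1,d_2)R_\psi^T$. Both cosines are positive, so $d_1^2-d_2^2$ has the sign of $g_{ii}^2-g_{jj}^2$. The singular values $|d_1|$ and $|d_2|$ are thus distinct, and the singular vectors are unique up to their signs.
\end{proof}

A kernel is \emph{correctly rounded} if it returns the elementwise roundings of $U$, $\Sigma$, and $V$ from an exact SVD~\eqref{e:svd}. The kernel $\mathtt{K}$ is taken as specified in~\cite[Sect.~3]{Nov}, with the correctly rounded $\hypot$. An updated element of a pivot row or column is a sum of two products. It may be evaluated with separate roundings, with a fused multiply-add, with a single rounding, or in the tangent-secant form from~\cite{Nov}.

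An index is \emph{isolated} if its row and column vanish outside the diagonal. An implementation is \emph{$\lambda$-stable} if it obeys (D), and if every step with a non-diagonal pivot amounts to adding a matrix $E$ to $G_k$, performing an exact step, and adding a matrix $F$. Here
\begin{equation}
  \max\{\|E\|_2,\|F\|_2\}\le\lambda\varepsilon\|G_k\|_2,
  \label{e:stable}
\end{equation}
and $E$ and $F$ vanish in the rows and columns of the isolated indices. Otherwise they are arbitrary.

Barring underflow and overflow, this model covers every ordered kernel whose relative residual and departures from orthogonality, as measured in~\cite{Nov}, are $O(\varepsilon)$. Indeed, replacing the computed singular vector matrices by the nearest orthogonal ones gives an exact ordered SVD of a nearby pivot, which defines $E$. The remaining errors form $F$, and a linear combination of two zeros is computed exactly.

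A \emph{cyclic} strategy repeats a fixed permutation of all pairs $i<j$. The \emph{modulus} strategy repeats the parallel steps $s=1,\ldots,n$, where the step $s$ consists of all pairs with $i+j\equiv s\pmod n$. For $n=2h$, the \emph{modified modulus} strategy~\cite{NS} adds to every even step $s$ the otherwise idle pair $(s/2,s/2+h)$. A \emph{sweep} is one period of a strategy.

A parallel step is treated as a sequence of steps on disjoint pairs, listed in any order. Such steps commute in exact arithmetic. They also commute in Section~\ref{s:3}, where at most one pivot of a parallel step is not diagonal.

Take five indices $r<r+1<q<q+1<q+2$, renumber them as $1,\ldots,5$, and abbreviate the pair $(i,j)$ to $ij$. A strategy has a \emph{trap} at these indices if its subsequence of the pairs within them repeats, once per sweep, one of the words
\begin{equation}
  \begin{aligned}
    \mathcal W_1&=(12,\,23,\,34,\,35,\,45,\,13,\,14,\,23,\,24,\,15,\,25),\\
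    \mathcal W_2&=(12,\,34,\,24,\,35,\,45,\,13,\,14,\,23,\,15,\,25).
  \end{aligned}
  \label{e:words}
\end{equation}
Some of the pairs $24$, $15$, and $25$ are allowed to precede the first repetition.

\begin{lemma}\label{l:trap}
  The modified modulus strategy has a trap for every even $n\ge 8$. The fraction of the cyclic strategies of order $n$ without a trap is at most $(1-1/10!)^{\lfloor n/5\rfloor}$.
\end{lemma}
\begin{proof}
  Let $n=2h$, $h\ge 4$, and take the indices $1,2,h+2,h+3,h+4$. The only added pair within them is $(2,h+2)$, in the step $4$. Modulo $n$, the pairs of $\mathcal W_1$ belong to the steps
  \begin{displaymath}
    3,\ 4,\ 5,\ 6,\ 7,\ h+3,\ h+4,\ h+4,\ h+5,\ h+5,\ h+6.
  \end{displaymath}
  This list is non-decreasing and ends below $n+3$. Only its last three members can exceed $n$, so only $24$, $15$, and $25$ can precede the first $12$.

  In a uniformly random cyclic strategy, the orderings induced on $\lfloor n/5\rfloor$ disjoint blocks of five consecutive indices are independent and uniform. Each of them is $\mathcal W_2$ with probability $1/10!$.
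\end{proof}

\section{The method in floating-point arithmetic}\label{s:3}
Fix a strategy with a trap. Section~\ref{ss:3.1} describes a family of input matrices. Two choices of its parameters give the infinite loop in Section~\ref{ss:3.2} and the lower bound in Section~\ref{ss:3.3}.

\subsection{The input matrices}\label{ss:3.1}
For small $\delta,\beta>0$, $\gamma\ge 0$, and $x\ge 2\delta^2$, let the submatrix of $G$ at the indices of the trap be
\begin{equation}
  H=\begin{bmatrix}
    -1-\gamma&0&\beta&0&0\\
    0&1&\delta&0&0\\
    \beta&\delta&x&0&1\\
    0&0&0&x+\delta^2/2&0\\
    0&0&1&0&x+\delta^2
  \end{bmatrix}.
  \label{e:H}
\end{equation}
All other indices, called the \emph{padding}, are isolated. Their diagonal elements are $2$ before the index $r$, $1/2$ between $r+1$ and $q$, and $x/4$ after $q+2$.

Attach the \emph{labels} $1,2,a,b,c$ to the rows and columns of $H$, in this order, and let the labels move with them in every swap. In this section the subscripts of elements are labels. The aim is to keep $a$ and $c$ from ever forming a pivot, so that $g_{ac}$ and $g_{ca}$ are never annihilated. If the steps $34$, $35$, and $45$ are the only swaps, the words~\eqref{e:words} meet the labels
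\begin{equation}
  \begin{aligned}
    \mathcal W_1&:\quad 12,\ 2a,\ ab^\ast,\ bc^\ast,\ ab^\ast,\ 1c,\ 1b,\ 2c,\ 2b,\ 1a,\ 2a,\\
    \mathcal W_2&:\quad 12,\ ab^\ast,\ 2a,\ bc^\ast,\ ab^\ast,\ 1c,\ 1b,\ 2c,\ 1a,\ 2a,
  \end{aligned}
  \label{e:labels}
\end{equation}
where the asterisks mark the swaps. In both cases the steps that do not involve $b$ are
\begin{equation}
  12,\quad 2a,\quad 1c,\quad 2c,\quad 1a,\quad 2a,
  \label{e:active}
\end{equation}
and the labels end in the order $1,2,c,b,a$. For the modified modulus strategy, the steps~\eqref{e:active} lie in six different parallel steps.

Table~\ref{t:orbit} lists the symmetric matrices that the iterates will be shown to follow. Its last row turns into its first one when the names $a$ and $c$ are exchanged and the row and the column $1$ are negated. This renaming is done after every repetition of the word.

\begin{table}[hbtp]
\centering
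\caption{The reference orbit. The elements $g_{11}$, $g_{22}$, $g_{ac}$, and those with the label $b$ stay as in~\eqref{e:H}.}\label{t:orbit}
\medskip
\begin{tabular}{@{}lccccccc@{}}
\toprule
state & $g_{12}$ & $g_{1a}$ & $g_{1c}$ & $g_{2a}$ & $g_{2c}$ & $g_{aa}$ & $g_{cc}$\\
\midrule
initial, and after $12$ & $0$ & $\beta$ & $0$ & $\delta$ & $0$ & $x$ & $x+\delta^2$\\
after $2a$, and after $1c$ & $\beta\delta$ & $\beta$ & $0$ & $0$ & $\delta$ & $x-\delta^2$ & $x+\delta^2$\\
after $2c$ & $\beta\delta$ & $\beta$ & $-\beta\delta^2$ & $\delta$ & $0$ & $x-\delta^2$ & $x$\\
after $1a$ & $0$ & $0$ & $-\beta$ & $\delta$ & $0$ & $x+2\delta^2$ & $x$\\
after the last $2a$ & $0$ & $0$ & $-\beta$ & $0$ & $\delta$ & $x+\delta^2$ & $x$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{l:swaps}
  Assume that, so far, no step from~\eqref{e:active} has involved a swap, $|g_{11}|$ and $|g_{22}|$ have stayed in $(1/2,2)$, and $g_{aa}$ and $g_{cc}$ have stayed within $\delta^2/4$ of their values in Table~\ref{t:orbit}. Then the steps $34$, $35$, and $45$ are swaps, and every other step that involves $b$ or the padding only changes signs.
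\end{lemma}
\begin{proof}
  The label $b$ and the padding remain isolated, so these pivots are diagonal and (D) applies. The magnitudes of $g_{aa}$, $g_{bb}$, and $g_{cc}$ lie in $(x/4,1/2)$. Thus the pivots $1b$, $2b$, and those involving the padding are ordered. The three marked steps in~\eqref{e:labels} precede the step $2c$. Until then,
  \begin{displaymath}
    0<g_{aa}\le x+\delta^2/4<g_{bb}<x+3\delta^2/4\le g_{cc},
  \end{displaymath}
  so each of the three, in turn, finds its pivot out of order.
\end{proof}

The pivots $24$, $15$, and $25$ of $H$ are diagonal and ordered. The steps before the first repetition of the word can therefore be ignored.

\subsection{An infinite loop}\label{ss:3.2}
In single or double precision, let
\begin{equation}
  \delta=\varepsilon/2,\qquad\beta=7\delta/4,\qquad x=3\delta/16,\qquad\gamma=0.
  \label{e:par1}
\end{equation}
Since $\delta/8<x<\delta/4$, the floating-point values near $x$ are $\delta^2/2$ apart. Hence $G$ is exactly representable. Also, adding $\beta^2=(3+1/16)\delta^2$ to such a value increases it by exactly $3\delta^2$ after rounding. No underflow occurs in what follows, as $\delta^4\ge 2^{-100}$ in single and $\delta^4\ge 2^{-216}$ in double precision.

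\begin{lemma}\label{l:kernel}
  Let $e=\pm1$, $w\in\{\delta,\beta\}$, $t=ew$, and let $y$ be a floating-point value with $|y-x|\le 2\delta^2$. For $\widehat G=\left[\begin{smallmatrix}e&w\\ w&y\end{smallmatrix}\right]$, the rotation and the new pivot of the inner step round to
  \begin{equation}
    \begin{bmatrix}1&-t\\ t&\hphantom{-}1\end{bmatrix}
    \qquad\text{and}\qquad
    \diag(e,z),\quad z=\fl(y-ew^2).
    \label{e:kernel}
  \end{equation}
  Moreover, $\mathtt{K}$ returns a correctly rounded SVD of every matrix equivalent to $\widehat G$.
\end{lemma}
\begin{proof}
  Let $u=w/(e-y)$. Then $u^2<4\delta^2$ and $|u/t-1|\le y/(1-y)<\delta/5$. From $\tan\varphi=2u/(1+\sqrt{1+4u^2})$ it follows that $\tan\varphi/u$ and $\cos\varphi$ lie in $[1-u^2,1]$. Thus $\tan\varphi$ and $\sin\varphi$ differ from $t$ by less than $|t|\delta/4$. By~\eqref{e:abs} they round to $t$, while $\cos\varphi$ and $\sec\varphi$ round to one.

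  The new diagonal elements are $e+w\tan\varphi$, which rounds to $e$, and $y-w\tan\varphi$, which is within $\delta^3$ of $y-ew^2$. The last number is within $\delta^2/16$ of a floating-point value, and the spacing is $\delta^2/2$. This proves~\eqref{e:kernel}.

  Now follow $\mathtt{K}$, with the computed quantities underlined and named as in~\cite{Nov}. Its prescaling is exact and is omitted. The triangularization~\cite[Sect.~3.2.2]{Nov} permutes nothing and finds
  \begin{displaymath}
    \underline{r_{11}}=\hypot(1,w)=1,\qquad\underline{\tan\vartheta}=w,\qquad\underline{\sec\vartheta}=1.
  \end{displaymath}
  The other two elements are, in magnitude, the roundings of $w(1\pm y)$ and of $|\det\widehat G|=y-ew^2$, namely $w$ and $z$. Neither value is close enough to a midpoint for an intermediate rounding in the wider datatype to matter. Therefore $\underline R=\left[\begin{smallmatrix}1&w\\ 0&z\end{smallmatrix}\right]$, where $0<z<\delta/5<w$.

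  Algorithm~1 of~\cite{Nov} takes its general branch, with $\underline h=1$ and $\fl(1\pm z)=1$. Together with Algorithm~2 it gives
  \begin{displaymath}
    \underline{\tan\varphi}=\fl(wz),\qquad
    \underline{\tan\psi}=\fl(w+z\,\underline{\tan\varphi})=w,\qquad
    \underline{\sec\varphi}=\underline{\sec\psi}=1,
  \end{displaymath}
  and thus the singular values $1$ and $z$. The two left rotations are merged~\cite[Sect.~3.3.2]{Nov} into one with the tangent $(\underline{\tan\varphi}\pm w)/(1\mp w\,\underline{\tan\varphi})$. By~\eqref{e:abs}, the numerator rounds to $\pm w$ and the denominator to one. All outputs thus have the magnitudes from~\eqref{e:kernel}. Every sign extracted along the way agrees with the one in exact arithmetic, so the outputs also have the signs of an exact SVD.
\end{proof}

\begin{theorem}\label{t:loop}
  Let the strategy have a trap, and let $G$ be given by~\eqref{e:H} and~\eqref{e:par1}, in single or double precision. With $\mathtt{K}$, or with any correctly rounded ordered kernel that obeys (D), every repetition of the word~\eqref{e:words} ends in a matrix equivalent to $G$. In particular, $\off(G_k)\ge\sqrt2$ for all $k$.
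\end{theorem}
\begin{proof}
  By Lemma~\ref{l:swaps} and induction, it suffices to verify Table~\ref{t:orbit}. Rounding commutes with sign changes. By Lemma~\ref{l:kernel}, a step $ij$ with a pivot of the form given there involves no swap and, up to $\sim$, keeps the matrix symmetric. It leaves $g_{ii}$ intact, zeroes $g_{ij}$, and for $l\ne i,j$ simultaneously sets
  \begin{equation}
    g_{jj}\leftarrow\fl(g_{jj}-tg_{ij}),\qquad
    g_{il}\leftarrow\fl(g_{il}+tg_{jl}),\qquad
    g_{jl}\leftarrow\fl(g_{jl}-tg_{il}).
    \label{e:upd}
  \end{equation}
  Every non-zero product below is a power of two times $\pm1$, $\pm7$, or $\pm49$. It is thus exact, and all permitted ways of evaluating the updates give~\eqref{e:upd}. The steps~\eqref{e:active} act as follows.
  \begin{enumerate}
  \item The pivot $12$ is $\diag(-1,1)$, so only signs change.
  \item The step $2a$ has $t=\delta$. It sets $g_{12}=\beta\delta$, $g_{2c}=\delta$, and $g_{aa}=x-\delta^2$.
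  \item The pivot $1c$ is diagonal and ordered.
  \item The step $2c$ has $t=\delta$. It sets $g_{2a}=\delta$, $g_{1c}=-\beta\delta^2$, and $g_{cc}=x$.
  \item The step $1a$ has $t=-\beta$. It is the only one in which~\eqref{e:upd} is inexact:
    \begin{gather*}
      g_{12}=\beta\delta-\beta\delta=0,\qquad
      g_{1c}=\fl(-\beta-\beta\delta^2)=-\beta,\qquad
      g_{2a}=\fl(\delta+\beta^2\delta)=\delta,\\
      g_{ac}=\fl(1-\beta^2\delta^2)=1,\qquad
      g_{aa}=\fl(x-\delta^2+\beta^2)=x+2\delta^2.
    \end{gather*}
  \item The last step $2a$ has $t=\delta$. It sets $g_{2c}=\delta$ and $g_{aa}=x+\delta^2$.
  \end{enumerate}
  Apart from the annihilated elements, nothing else changes. This is Table~\ref{t:orbit}, and $|g_{ac}|=|g_{ca}|=1$ throughout.
\end{proof}

Stopping the loop by another criterion does not yield the answer. The matrix $G$ has four singular values within $2\varepsilon$ of one, but only two diagonal elements of any iterate have their magnitudes in $(1/2,2)$. Yet the problem itself is easy, since the cosine of the angle between any two columns of $G$ is below $\varepsilon$ in magnitude.

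The loop is sustained by the accuracy of the smaller singular value. Take $n=8$ and the modified modulus strategy, and degrade a correctly rounded kernel so that it returns $\sigma_2=0$ whenever a non-diagonal pivot has $\sigma_2<\varepsilon\sigma_1$. Then $g_{aa}=g_{cc}=0$ after the first repetition of $\mathcal W_1$. In the second one the step $35$ is not a swap, so the step $45$ annihilates $g_{ac}$ and $g_{ca}$. The next theorem shows that no stable modification of this kind removes the slowdown on all inputs.

\subsection{A lower bound for all stable implementations}\label{ss:3.3}
When the rounding errors are arbitrary, $\delta^2$ has to exceed their accumulated size. Also, $|g_{11}|$ and $|g_{22}|$ have to be separated, since otherwise the errors could cause a large rotation in the step $12$. Let $\tau=2^{-\lfloor p/8\rfloor}$, so that $\varepsilon\le\tau^8\le 2^7\varepsilon$, and take
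\begin{equation}
  \delta=\tau^3,\qquad\beta=\fl(\sqrt3)\,\tau^3,\qquad x=2\tau^6,\qquad\gamma=\tau^4.
  \label{e:par2}
\end{equation}
For large $p$ the elements of $G$ have at most $p$ significant bits, and $\|G\|_2\le 2$. The matrix does not depend on the implementation.

\begin{theorem}\label{t:lower}
  For every $\lambda>0$ there are $\alpha>0$ and $p_0$, independent of $n$, such that the following holds for $p\ge p_0$. If the strategy has a trap and $G$ is given by~\eqref{e:H} and~\eqref{e:par2}, then every $\lambda$-stable implementation has $\off(G_k)>1$ throughout the first $\lfloor\alpha\varepsilon^{-1/4}\rfloor$ sweeps.
\end{theorem}
\begin{proof}
  The constants in the $O$-terms depend only on $\lambda$, and $\tau$ is sufficiently small. The iterates need no longer be symmetric. Using Lemma~\ref{l:inner}, represent every exact step by the inner one; the sign changes do not affect~\eqref{e:stable}. Compare the iterates with Table~\ref{t:orbit}, in which $\beta$ now stands for $\sqrt3\delta$, by four measures of the absolute deviation:
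  \begin{itemize}
  \item $\Delta_0$ is the largest deviation of $g_{11}$, $g_{22}$, $g_{ac}$, and $g_{ca}$;
  \item $\Delta_1$ is the \emph{sum} of the deviations of $g_{ij}$ and $g_{ji}$, over $i\in\{1,2\}$ and $j\in\{a,c\}$;
  \item $\Delta_2$ is the larger deviation of $g_{aa}$ and $g_{cc}$;
  \item $\Delta_3$ is the larger deviation of $g_{12}$ and $g_{21}$.
  \end{itemize}
  Initially, $\Delta_1=O(\tau^{11})$ and the other three vanish. The renaming after a repetition changes none of them. Assume that, up to the current step,
  \begin{equation}
    \Delta_0\le\tau^4/4,\qquad\Delta_1\le\tau^5,\qquad\Delta_2\le\tau^6/4,\qquad\Delta_3\le\tau^6.
    \label{e:boot}
  \end{equation}
  Then $\|G_k\|_2\le 2$, so $E$ and $F$ are $O(\tau^8)$. Even after adding $E$, it holds that $|g_{11}|-|g_{22}|\ge\tau^4/3$, while $g_{aa}$ and $g_{cc}$ are $O(\tau^6)$. By Lemma~\ref{l:inner}, no step from~\eqref{e:active} involves a swap. By Lemma~\ref{l:swaps}, the other steps act as intended and leave the deviations intact.

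  Consider one of the five steps $ij$ from~\eqref{e:active} with $i\in\{1,2\}$ and $j\in\{a,c\}$. Let $i'$ and $j'$ be the other members of these two sets, and let $e=(-1)^i$. Since $g_{ii}=e+O(\tau^4)$ and $g_{ij},g_{ji}=O(\tau^3)$, \eqref{e:ang} gives
  \begin{displaymath}
    \varphi=eg_{ji}+O(\tau^7),\qquad\psi=eg_{ij}+O(\tau^7),
  \end{displaymath}
  and both cosines are $1+O(\tau^6)$. Recall that $g_{jj'}=1+O(\tau^4)$ and $g_{ii'}=O(\tau^6)$. With $E$ and $F$ included, the pivot rows become
  \begin{equation}
    \begin{aligned}
      g_{ii}&\leftarrow g_{ii}+O(\tau^6),&
      g_{jj'}&\leftarrow g_{jj'}+O(\tau^6),\\
      g_{ij}&\leftarrow O(\tau^8),&
      g_{ji}&\leftarrow O(\tau^8),\\
      g_{ij'}&\leftarrow g_{ij'}+eg_{ji}+O(\tau^7),&
      g_{ji'}&\leftarrow g_{ji'}+O(\tau^8),\\
      g_{ii'}&\leftarrow g_{ii'}+eg_{ji}g_{ji'}+O(\tau^8),\qquad&
      g_{jj}&\leftarrow g_{jj}-eg_{ij}g_{ji}+O(\tau^8).
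    \end{aligned}
    \label{e:rec}
  \end{equation}
  The last formula holds because the inner step preserves the determinant of the pivot. The pivot columns obey the same formulas with all subscripts transposed.

  Since $\beta^2=3\delta^2$, Table~\ref{t:orbit} also satisfies~\eqref{e:rec}, with the remainders bounded by $\beta\delta^2=O(\tau^9)$. Subtract the two sets of relations. The first line shows that $\Delta_0$ grows by $O(\tau^6)$. By the next two, the deviations of $g_{ji}$ and $g_{ij}$ are removed from their places and added, up to a sign, to those of $g_{ij'}$ and $g_{j'i}$. Hence their \emph{sum} with the others, $\Delta_1$, grows by at most $O(\tau^7)$. The products in the last line deviate by $O(\tau^3\Delta_1)=O(\tau^8)$. The increases in one step are therefore bounded by
  \begin{equation}
    O(\tau^6)\text{ for }\Delta_0,\qquad
    O(\tau^7)\text{ for }\Delta_1,\qquad
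    O(\tau^8)\text{ for }\Delta_2\text{ and }\Delta_3.
    \label{e:inc}
  \end{equation}

  It remains to consider the step $12$. It leaves $\Delta_3=O(\tau^8)$, due to $F$ alone. Only five steps of the previous kind occur before it is taken again, so $\Delta_3=O(\tau^8)$ at all times, with a constant that does not grow. The reference value of $g_{12}$ is zero when the step $12$ begins. Thus the numerators in~\eqref{e:ang} are $O(\tau^8)$, the denominators are at least $\tau^4/3$ in magnitude, and the angles are $O(\tau^4)$. The eight elements measured by $\Delta_1$ are $O(\tau^3)$ and are rotated among themselves, so they change by $O(\tau^7)$. All other elements change by $O(\tau^8)$. Hence~\eqref{e:inc} holds for this step as well.

  By induction, there is $C=C(\lambda)$ such that during the first $m\ge 1$ repetitions
  \begin{displaymath}
    \Delta_0\le Cm\tau^6,\qquad\Delta_1\le Cm\tau^7,\qquad\Delta_2\le Cm\tau^8,\qquad\Delta_3\le C\tau^8,
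  \end{displaymath}
  provided that these bounds imply~\eqref{e:boot}. They do for $m\le\tau^{-2}/(4C)$. During that time $\off(G_k)\ge\sqrt2(1-\tau^4/4)>1$. Since $\tau^{-2}\ge\varepsilon^{-1/4}/4$, the claim follows with $\alpha=1/(16C)$.
\end{proof}

\section{The method in exact arithmetic}\label{s:4}
Without rounding, every step with a non-diagonal pivot decreases $\off(G_k)$, so the recurring small elements have to decay. They can still reverse the diagonal in every sweep if its differences decay at the matching rate.

Call a strategy \emph{locally row-cyclic} if, on some four consecutive indices renumbered as $1,\ldots,4$, it induces a tail of the periodic sequence
\begin{equation}
  12,\ 13,\ 14,\ 23,\ 24,\ 34,\ 12,\ 13,\ \ldots,
  \label{e:row}
\end{equation}
possibly with the commuting steps $14$ and $23$ interchanged. On the first four indices, this is so for the row-cyclic, the column-cyclic, and the modulus strategy when $n\ge 4$. It is also so for the modified modulus strategy when $n\ge 8$, since no added pair lies within them. As in Lemma~\ref{l:trap}, at most a fraction $(1-1/6!)^{\lfloor n/4\rfloor}$ of the cyclic strategies are not locally row-cyclic.

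\begin{theorem}\label{t:exact}
  For every locally row-cyclic strategy there is a real matrix $G$, with distinct singular values and $\kappa_2(G)<10$, such that $\off(G_k)\to 2$ with every exact ordered kernel that obeys (D).
\end{theorem}
\begin{proof}
  First let $n=4$, with the sequence~\eqref{e:row}. Attach the labels $o,a,b,c$ to the rows and columns of
  \begin{displaymath}
    H_\ast=\begin{bmatrix}-3&0&0&0\\ 0&1&0&\sqrt2\\ 0&0&-1&0\\ 0&\sqrt2&0&1\end{bmatrix}.
  \end{displaymath}
  For a symmetric matrix near $H_\ast$, let $\Phi$ apply the Jacobi transformations with small angles at
  \begin{equation}
    oa,\quad ob,\quad oc,\quad ab,\quad bc,\quad ab,
    \label{e:Phi}
  \end{equation}
  and then exchange $a$ and $c$. The two diagonal elements of each pivot differ by about two or four, so $\Phi$ is analytic near its fixed point $H_\ast$. An orbit of $\Phi$ will be constructed, and then shown to be an orbit of the method.

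  Let $\rho=1/\sqrt8$, and consider $H_\ast+W$ to first order in $W$. The transformation $ob$ only annihilates $w_{ob}$. A transformation $ij$, with $i\in\{o,b\}$ and $\{j,j'\}=\{a,c\}$, annihilates $w_{ij}$ and adds to $w_{ij'}$ either $-\rho w_{ij}$, if $i=o$, or $-w_{ij}/\sqrt2$, if $i=b$. The derivative $M$ of $\Phi$ at $H_\ast$ therefore acts as
  \begin{displaymath}
    w_{oc}\leftarrow-\rho w_{oc}+\rho^2w_{oa},\qquad
    w_{ab}\leftarrow-\rho w_{ab}+w_{bc}/2,\qquad
    w_{oa},w_{ob},w_{bc}\leftarrow 0,
  \end{displaymath}
  exchanges $w_{aa}$ with $w_{cc}$, and fixes $w_{oo}$, $w_{bb}$, and $w_{ac}$. It is diagonalizable, with the eigenvalues $0$, $-\rho$, and $\pm1$. Let $Z$ be symmetric, with $z_{oc}=2\sqrt{105}$, $z_{ab}=4$, and zeros elsewhere in its upper triangle. Then $MZ=-\rho Z$.

  An orbit that approaches $H_\ast$ along $Z$ is obtained by the standard Lyapunov--Perron argument. Write $\Phi(H_\ast+W)=H_\ast+MW+Q(W)$. Then $Q(0)=0$ and, near zero,
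  \begin{displaymath}
    \|Q(W)-Q(W')\|\le C(\|W\|+\|W'\|)\|W-W'\|.
  \end{displaymath}
  Let $P$ be the spectral projector of $M$ for the eigenvalue zero. Let $N$ vanish on the range of $P$ and invert $M$ on the range of $I-P$, so that $\|N^l\|=O(\rho^{-l})$. For a small $\xi>0$, consider the sequences $Y=(Y_m)_{m\ge0}$ with $\sup_m\rho^{-2m}\|Y_m\|\le\xi$. Put $W_m=(-\rho)^m\xi Z+Y_m$, $W_{-1}=0$, and
  \begin{displaymath}
    (\mathcal TY)_m=PQ(W_{m-1})-\sum_{l\ge m}N^{l-m+1}Q(W_l).
  \end{displaymath}
  Here $\|W_l\|=O(\xi\rho^l)$, and $\sum_{l\ge m}\rho^{m-l-1}\rho^{2l}=O(\rho^{2m})$. In the weighted norm, $\mathcal TY$ is thus $O(\xi^2)$ and the Lipschitz constant of $\mathcal T$ is $O(\xi)$. So $\mathcal T$ has a fixed point $Y$. From $MP=0$ and $MN=I-P$ it follows that $Y_{m+1}=MY_m+Q(W_m)$. Hence $H_m=H_\ast+W_m$ satisfies
  \begin{equation}
    H_{m+1}=\Phi(H_m),\qquad H_m=H_\ast+(-1)^m\xi_mZ+O(\xi_m^2),\qquad\xi_m=\xi\rho^m.
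    \label{e:Hm}
  \end{equation}

  A Jacobi transformation moves its two diagonal elements apart, each by $h_{ij}^2/|h_{ii}-h_{jj}|+O(h_{ij}^4)$. When $\Phi$ is applied to $H_m$, the first two transformations in~\eqref{e:Phi} thus change the diagonal by $O(\xi_m^4)$. The other four act on diagonal elements of opposite signs. They increase both magnitudes by $105\xi_m^2$, $8\xi_m^2$, $4\xi_m^2$, and $2\xi_m^2$, respectively, up to $O(\xi_m^3)$. The claim is that the triple $(1-|h_{aa}|,1-|h_{bb}|,1-|h_{cc}|)/\xi_m^2$ takes, up to $O(\xi_m)$, the values
  \begin{equation}
    (24,16,112)\xrightarrow{oc}(24,16,7)\xrightarrow{ab}(16,8,7)\xrightarrow{bc}(16,4,3)\xrightarrow{ab}(14,2,3).
    \label{e:def}
  \end{equation}
  The decrements in~\eqref{e:def} are those just found. Also, the last triple reversed is $\rho^2=1/8$ times the first one. Let $d_m$ be the difference of the unscaled triple of $H_m$ and $(24,16,112)\xi_m^2$. Then $d_{m+1}$ is the reversal of $d_m$, up to $O(\xi_m^3)$. Since $d_m\to0$ by~\eqref{e:Hm}, summation gives $\|d_m\|\le\sum_{l\ge m}O(\xi_l^3)=O(\xi_m^3)$, as claimed.

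  For a small $\xi$ and all $m$, \eqref{e:def} shows that $|h_{aa}|<|h_{bb}|$ before both transformations $ab$, and $|h_{bb}|<|h_{cc}|$ before $bc$. Now apply Lemma~\ref{l:inner} to a sweep of the method from $H_m$. The steps $12$, $13$, and $14$ involve no swap. The steps $23$, $24$, and $34$ each end in one, and take the last three labels from $abc$ through $bac$ and $cab$ to $cba$. Up to $\sim$, the sweep is thus $\Phi$, and $\off(H_m)\to\off(H_\ast)=2$.

  For a tail of~\eqref{e:row}, start from the corresponding iterate. For $n>4$, add isolated indices with strictly decreasing diagonal elements, from $(7/2,4)$ before the block and from $(1/2,3/4)$ after it. By (D), the steps that involve them only change signs. The singular values of $H_\ast$ are $3$, $\sqrt2+1$, $1$, and $\sqrt2-1$, and $4/(\sqrt2-1)<10$. The remaining claims follow for a small $\xi$.
\end{proof}

\begin{theorem}\label{t:three}
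  With an exact ordered kernel that obeys (D), and with the row-cyclic, the column-cyclic, or the modulus strategy, the method converges for all real matrices of order $n$ if and only if $n\le 3$.
\end{theorem}
\begin{proof}
  The case $n\le2$ is trivial, and $n\ge4$ is covered by Theorem~\ref{t:exact}. For $n=3$, all three strategies repeat $12,13,23$, up to a shift. Let $\eta=\off(\widehat G)$, $u=|u_{11}|=|u_{22}|$, and $v=|v_{11}|=|v_{22}|$ refer to the current step~\eqref{e:svd}. The step decreases $\off(G_k)^2$ by $\eta^2$, so $\eta\to0$. Suppose that $\off(G_k)\to\omega>0$.

  Before a step, the off-diagonal elements of the previous pivot are zero. Those of the next pivot therefore have a norm of at least $\omega$. The step multiplies one of them by $\pm u$ and the other by $\pm v$, so $\min\{u,v\}\to0$. In particular, no sufficiently late step consists of sign changes only. By (D), a late pivot $12$ is thus non-zero, and from then on $g_{11}$ is positive and non-decreasing. All late diagonal elements are non-negative.

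  In the steps $13$, the relations $\widehat GV=U\Sigma$ and $\widehat G^TU=V\Sigma$ give $|u-v|\le\eta/\sigma_1\to0$. Hence $u^2+v^2<1$ in all late ones. Adding the difference of the squared row norms of $\widehat G$ to that of its squared column norms yields
  \begin{equation}
    g_{11}^2-g_{33}^2=(\sigma_1^2-\sigma_2^2)(u^2+v^2-1).
    \label{e:id}
  \end{equation}

  Let $(d_1,d_2,d_3)$ be the diagonal after a late step $23$, so $d_2\ge d_3$. The step $12$ makes $g_{11}\ge d_2\ge d_3=g_{33}$. In the step $13$ that follows, the left side of~\eqref{e:id} is non-negative and the right one is non-positive. So $g_{11}=d_2=d_3$, and the pivot $13$ has equal singular values. Since $d_2=d_3$, so does every late pivot $23$.

  The larger singular value of the pivot $12$ was thus its own element $d_2$, which forces that pivot to be diagonal. The step did more than change signs, so $d_1<d_2$ by (D), and it left $g_{22}=d_1$. The step $13$ then leaves $g_{33}=g_{11}\ge d_2>g_{22}$. By Lemma~\ref{l:inner}, the next pivot $23$ has distinct singular values, a contradiction.
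\end{proof}

\section{Conclusions and future work}\label{s:5}
The kernel from~\cite{Nov} is already correctly rounded on every pivot of the loop in Theorem~\ref{t:loop}, so no gain in its accuracy can break that loop. Under the modified modulus strategy with $n\ge8$, no other stable ordered kernel that obeys (D) brings the worst-case number of sweeps below the order of $\varepsilon^{-1/4}$, and the exact one does not always converge.

A remedy therefore has to change something other than the accuracy. One option is to constrain the angles as in~\cite{FH,Fer}, with a strategy covered by those results, and to sort the singular values only at the end. Another is the dynamic ordering~\cite{BOV}, already considered in~\cite{Nov}. It includes the pivot with the largest off-diagonal norm in every parallel step, and so, in exact arithmetic, multiplies $\off(G_k)^2$ by at most $1-2/(n(n-1))$ whichever way the singular values are ordered.

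The examples are worst cases and say nothing about typical inputs. The claims about $\mathtt{K}$ are derived from its published formulas, and no software was run. The bound in Theorem~\ref{t:lower} is asymptotic, and its exponent is not claimed to be optimal. It is not decided here whether the row-cyclic strategy admits a floating-point loop, nor whether some cyclic strategy of a large order converges for all inputs with an ordered kernel.

\begin{thebibliography}{99}
\bibitem{Kog} E.~G. Kogbetliantz, Solution of linear equations by diagonalization of coefficients matrix. Quart. Appl. Math. 13 (1955), 123--132.
\bibitem{Nov} V.~Novakovi\'c, Arithmetical enhancements of the Kogbetliantz method for the SVD of order two. arXiv:2407.13116 (2024).
\bibitem{FH} G.~E. Forsythe and P.~Henrici, The cyclic Jacobi method for computing the principal values of a complex matrix. Trans. Amer. Math. Soc. 94 (1960), 1--23.
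\bibitem{Fer} K.~V. Fernando, Linear convergence of the row cyclic Jacobi and Kogbetliantz methods. Numer. Math. 56 (1989), 73--91.
\bibitem{HV} V.~Hari and K.~Veseli\'c, On Jacobi methods for singular value decompositions. SIAM J. Sci. Stat. Comput. 8 (1987), 741--754.
\bibitem{Zwa} I.~N. Zwaan, Towards a more robust algorithm for computing the restricted singular value decomposition. arXiv:2002.04828 (2020).
\bibitem{ZB} B.~B. Zhou and R.~P. Brent, A parallel ring ordering algorithm for efficient one-sided Jacobi SVD computations. J. Parallel Distrib. Comput. 42 (1997), 1--10.
\bibitem{Kle} M.~Kleinsteuber, A sort-Jacobi algorithm for semisimple Lie algebras. Linear Algebra Appl. 430 (2009), 155--173.
\bibitem{Har} V.~Hari, Global and quadratic convergence of the block Jacobi method for Hermitian matrices under the de Rijk pivot strategy. Electron. Trans. Numer. Anal. 63 (2025), 83--128.
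\bibitem{Han} E.~R. Hansen, On cyclic Jacobi methods. J. Soc. Indust. Appl. Math. 11 (1963), 448--459.
\bibitem{BH} E.~Begovi\'c Kova\v{c} and V.~Hari, On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies. arXiv:1701.02334 (2017).
\bibitem{NS} V.~Novakovi\'c and S.~Singer, A GPU-based hyperbolic SVD algorithm. BIT 51 (2011), 1009--1030.
\bibitem{BOV} M.~Be\v{c}ka, G.~Ok\v{s}a, and M.~Vajter\v{s}ic, Dynamic ordering for a parallel block-Jacobi SVD algorithm. Parallel Comput. 28 (2002), 243--262.
\end{thebibliography}
\end{document}
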